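# A SHORT PROOF OF BOSE'S RATES FOR THE ESTIMATED DISPERSION OF THE $L_1$ MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bose (1995) obtained rates of convergence, in probability and almost surely, for the plug in estimate of the asymptotic dispersion of the $L_1$ median. We derive these rates under his inverse moment conditions from one inequality for projections, without truncating the sample and without a Bahadur representation.

*Key words and phrases:* Spatial median, plug in estimate, inverse moments, orthogonal projection, Borel–Cantelli lemma.

## 1. Introduction

Consider independent random vectors $X_1,X_2,\ldots$ in $R^d$, $d\ge2$, with common law $F$. An $L_1$ median $\theta$ of $F$ minimizes $\phi\mapsto E(|X_1-\phi|-|X_1|)$, and a sample median is any measurable choice

$$\theta_n\in\operatorname*{argmin}_{\phi\in R^d}\sum_{\alpha=1}^n|X_\alpha-\phi|. \tag{1.1}$$

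When $F$ has a locally bounded density, $n^{1/2}(\theta_n-\theta)$ has a centred normal limit (Chaudhuri (1992)). Its dispersion matrix $D(\theta)$ is recalled in Section 2.

Bose and Chaudhuri (1993) estimated $D(\theta)$ by splitting the sample. Bose (1995) showed that the plug in estimate $D_n$ suffices under inverse moment conditions. Among later works, Möttönen *et al.* (2010) treat consistency of the plug in estimate under a density condition, and Dürre *et al.* (2014) study one of its two components, the spatial sign covariance matrix. The other component has unbounded summands, and Bose's is the only earlier proof of his rates for it that we know.

We give a simpler proof of Bose's two theorems, which cover both components and any location estimator with the appropriate rate. For the sample median, and $F$ not concentrated on a line, we obtain the following.

(a) If $E|X_1-\theta|^{-2}<\infty$, then $D_n-D(\theta)=O_P(n^{-1/2})$.

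(b) If $\sum_{n\ge3}P\{|X_1-\theta|^{-2}\ge\epsilon n/\log\log n\}<\infty$ for every $\epsilon>0$, then $D_n-D(\theta)=O(n^{-1/2}(\log\log n)^{1/2})$ almost surely.

Bose's proof passes through the average $n^{-1}\sum|X_\alpha-\theta_n|^{-2}$, whose terms are dependent. He replaces the observations by truncated ones, tunes the truncation level to a bound on $\theta_n-\theta$, and returns to the original sample, using different truncations for (a) and (b). He takes the rates for $\theta_n$ from Chaudhuri's Bahadur representation, which assumes a density.

Here one geometric inequality controls both components, and one argument gives (a) and (b). The rates for $\theta_n$ follow from Pythagoras' theorem. The only probabilistic tools are the Borel–Cantelli lemma and the classical limit theorems for i.i.d. means. The underlying observation, that the sample points stay away from $\theta$, is already present in Bose's truncation.

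## 2. Results and discussion

For $x\ne0$ put

$$U(x)=\frac{x}{|x|},\qquad \Pi(x)=U(x)U(x)^T,\qquad Q(x)=\frac{I-\Pi(x)}{|x|},$$

and let all three vanish at $x=0$. Thus $\Pi(x)$ is the orthogonal projection on the span of $x$. We use the operator norm for matrices, so $\|Q(x)\|=1/|x|$ for $x\neq0$. Write

$$Z_\alpha=X_\alpha-\theta,\qquad W_\alpha=1/|Z_\alpha|,$$

with $1/0=\infty$. The matrix to be estimated is

$$D(\theta)=A^{-1}BA^{-1},\qquad A=EQ(Z_1),\qquad B=E\Pi(Z_1).$$

We keep Bose's labels for the assumptions. Each of them excludes an atom at $\theta$, and the first makes $A$ finite.

ASSUMPTION A. $EW_1<\infty$.

For an arbitrary estimator $\theta_n$, set $h_n=\theta_n-\theta$ and

$$A_n=\frac1n\sum_{\alpha=1}^nQ(X_\alpha-\theta_n),\qquad B_n=\frac1n\sum_{\alpha=1}^n\Pi(X_\alpha-\theta_n). \tag{2.1}$$

Let $A_n(\theta)$ and $B_n(\theta)$ be the same averages with $\theta$ in place of $\theta_n$. Put $D_n=A_n^{-1}B_nA_n^{-1}$ if $A_n$ is invertible, and $D_n=0$ otherwise. The two rates of interest for $\theta_n$ are

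$$h_n=O_P(n^{-1/2}), \tag{2.2}$$

$$h_n=O(n^{-1/2}(\log\log n)^{1/2})\quad\text{a.s.} \tag{2.3}$$

Bose obtains them for the sample median under his Assumption B, that $F$ has a density bounded on compact sets. None of our theorems uses that assumption.

THEOREM 2.1 (Bose). *Let Assumption* A *hold and let $\theta_n$ be any estimator.*

(a) *Under* (2.2), $B_n-B=O_P(n^{-1/2})$.

(b) *Under* (2.3), $B_n-B=O(n^{-1/2}(\log\log n)^{1/2})$ *a.s.*

Since $Q$ is unbounded, the result for $A_n$ calls for stronger conditions.

ASSUMPTION C. $EW_1^2<\infty$.

ASSUMPTION D. $\sum_{n\ge3}P\{W_1^2\ge\epsilon n/\log\log n\}<\infty$ for every $\epsilon>0$.

Recall that, for any $\epsilon>0$, Assumption C is equivalent to $\sum_nP\{W_1^2\ge\epsilon n\}<\infty$. Hence D implies C, which implies A.

THEOREM 2.2 (Bose). *Let $\theta_n$ be any estimator.*

(a) *Under Assumption* C *and* (2.2), $A_n-A=O_P(n^{-1/2})$.

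(b) *Under Assumption* D *and* (2.3), $A_n-A=O(n^{-1/2}(\log\log n)^{1/2})$ *a.s.*

The last theorem applies these results to the sample median.

THEOREM 2.3. *Suppose that $F$ has no atom at $\theta$ and is not concentrated on a line, and let $\theta_n$ satisfy* (1.1). *Then* (2.2) *and* (2.3) *hold. Moreover:*

(a) *Under Assumption* C, $D_n-D(\theta)=O_P(n^{-1/2})$.

(b) *Under Assumption* D, $D_n-D(\theta)=O(n^{-1/2}(\log\log n)^{1/2})$ *a.s.*

We prove parts (a) and (b) together. In case (a), let $r_n=n^{-1/2}$ and read $O$ and $o$ in probability. In case (b), let $r_n=n^{-1/2}(\log\log n)^{1/2}$ and read them almost surely. In both cases $r_n$ decreases to zero for $n\ge6$.

The mean of $n$ i.i.d. square integrable vectors or matrices differs from its expectation by $O(r_n)$. This follows, entry by entry, from Chebyshev's inequality in case (a) and from the law of the iterated logarithm of Hartman and Wintner (1941) in case (b).

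PROOF OF THEOREM 2.1. For $x\ne0$ and every $h$,

$$\|\Pi(x-h)-\Pi(x)\|\le |h|/|x|. \tag{2.4}$$

To see this, put $y=x-h$. If $y=0$, both sides equal 1. Otherwise let $\gamma$ be the angle between $x$ and $y$. The symmetric matrix $\Pi(y)-\Pi(x)$ has rank at most two and trace zero, and its square has trace $2\sin^2\gamma$, so its norm is $\sin\gamma$. But $|x|\sin\gamma$ is the distance from $x$ to the span of $y$, which is at most $|x-y|=|h|$.

Averaging (2.4) over $x=Z_1,\ldots,Z_n$ and using the strong law gives

$$\|B_n-B\|\le\|B_n(\theta)-B\|+|h_n|\,\frac1n\sum_{\alpha=1}^nW_\alpha=O(r_n).\qquad\square$$

PROOF OF THEOREM 2.2. Let $x\neq0$, $|h|\le|x|/2$ and $y=x-h$. By the definition of $Q$,

$$|y|\{Q(y)-Q(x)\}=\{\Pi(x)-\Pi(y)\}+(|x|-|y|)Q(x).$$

Each of the two terms on the right has norm at most $|h|/|x|$, and $|y|\ge|x|/2$. Hence $\|Q(y)-Q(x)\|\le4|h|/|x|^2$. With $M_n=\max_{\alpha\le n}W_\alpha$, it follows that

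$$\|A_n-A\|\le\|A_n(\theta)-A\|+4|h_n|\,\frac1n\sum_{\alpha=1}^nW_\alpha^2\qquad\text{whenever } |h_n|M_n\le\tfrac12. \tag{2.5}$$

The right side is $O(r_n)$, because $E\|Q(Z_1)\|^2=EW_1^2<\infty$. It remains to check that $|h_n|M_n=o(1)$.

In either case the assumption says that $\sum_nP\{r_n^2W_n^2\ge\epsilon\}<\infty$ for every $\epsilon>0$. By the Borel–Cantelli lemma, $r_nW_n\to0$ a.s. For $n\ge k\ge6$,

$$r_nM_n\le r_nM_k+\sup_{\alpha>k}r_\alpha W_\alpha.$$

Letting $n\to\infty$ and then $k\to\infty$ gives $r_nM_n\to0$ a.s. Since $h_n=O(r_n)$, we get $|h_n|M_n=o(1)$. $\square$

PROOF OF THEOREM 2.3. For $x\ne0$ and any $h$, put $y=x-h$ and $s=U(x)^Ty=|x|-U(x)^Th$. The components of $y$ and $-h$ orthogonal to $x$ coincide, and $|s|\le|y|\le(1+|x|)(1+|h|)$. By Pythagoras' theorem,

$$\frac{h^T\{I-\Pi(x)\}h}{1+|x|}=\frac{(|y|+s)(|y|-s)}{1+|x|}\le2(1+|h|)\{|x-h|-|x|+U(x)^Th\}. \tag{2.6}$$

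Define

$$\bar U_n=\frac1n\sum_{\alpha=1}^nU(Z_\alpha),\qquad G_n=\frac1n\sum_{\alpha=1}^n\frac{I-\Pi(Z_\alpha)}{1+|Z_\alpha|},$$

and let $\lambda_n$ be the least eigenvalue of $G_n$. Take $h=h_n$ in (2.6) and average over $x=Z_1,\ldots,Z_n$. By (1.1), the terms $|Z_\alpha-h_n|-|Z_\alpha|$ have a nonpositive sum. Therefore $\lambda_n|h_n|^2\le2(1+|h_n|)|\bar U_n||h_n|$, and so

$$(\lambda_n-2|\bar U_n|)\,|h_n|\le2|\bar U_n|. \tag{2.7}$$

Since there is no atom at $\theta$, dominated convergence allows us to differentiate $E(|X_1-\phi|-|X_1|)$ at its minimizer $\theta$. This gives $EU(Z_1)=0$, so $\bar U_n=O(r_n)$.

For $v\ne0$, the quantity $v^T\{I-\Pi(Z_1)\}v$ is positive unless $X_1$ lies on the line through $\theta$ with direction $v$. Hence $EG_1$ is positive definite, and by the strong law $\lambda_n$ has a positive limit a.s. Now (2.7) gives (2.2) and (2.3).

Under Assumption C or D the matrix $A$ is finite, and it is positive definite for the same reason as $EG_1$. The map $(S,T)\mapsto S^{-1}TS^{-1}$ is then Lipschitz near $(A,B)$, so (a) and (b) follow from Theorems 2.1 and 2.2. $\square$

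*Remarks.* (a) Under Assumption B, $P\{|Z_1|\le t\}=O(t^d)$ as $t\to0$. If $d\ge3$, then $\sum_n(n^{-1}\log\log n)^{d/2}<\infty$, so Assumption D holds and both parts of Theorem 2.3 apply, as in Bose (1995). The exclusion of lines in that theorem loses nothing. If Assumption A holds and $F$ is carried by a line, then $A$ is singular and $D(\theta)$ is undefined.

(b) The Borel–Cantelli step uses exactly the condition that Theorem 2.2(b) needs in order to cover every $\theta_n$ satisfying (2.3). Suppose that Assumption A holds and D fails for some $\epsilon$, and take $r_n$ as in case (b). By the second Borel–Cantelli lemma, the independent events $E_n=\{r_n^2W_n^2\ge\epsilon\}$ occur infinitely often a.s. Put $\theta_n=X_n-Z_n/n$ on $E_n$, and $\theta_n=\theta$ otherwise. Then $|h_n|\le\epsilon^{-1/2}r_n$, so (2.3) holds. The summands of $A_n$ are nonnegative definite, so on $E_n$

$$\|A_n\|\ge n^{-1}\|Q(Z_n/n)\|=W_n\ge\epsilon^{1/2}/r_n.$$

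Thus $A_n$ is almost surely unbounded. This artificial sequence does not show that D is necessary for the sample median itself.

(c) Several ingredients have precedents. The sine formula behind (2.4) is classical, and its Frobenius norm version is applied to $B_n$ in the proof of Theorem 1 of Dürre *et al.* (2014). Controlling all the denominators in a sum by one sample maximum is a familiar device, used for instance by Owen (1990) for empirical likelihood. Inequality (2.6) is a quadratic growth bound of the kind studied by Minsker and Strawn (2023, Theorem 2.3) and Schötz (2023). We claim no novelty for the rates of the sample median; see Niemiro (1992) and Romon (2022) for its asymptotic theory in more general settings. The proofs above use no result from the papers cited in this remark.
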